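\documentclass[11pt]{article}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\ETR}{\exists\mathbb{R}}
\newcommand{\SAT}{\mathsf{SAT}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\face}[1]{\langle #1\rangle}
\newcommand{\code}{\mathrm{code}}

\newtheorem{theorem}{Theorem}
\newtheorem*{mainagain}{Theorem \ref{main}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}

\title{Does Stable Feedback Make Causal Reasoning\\ Harder than Probabilistic Reasoning?}
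\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over recursive causal models, satisfiability for the basic causal languages is known to reduce to satisfiability for purely probabilistic ones. We ask whether this remains true for \emph{stable} models. These may contain feedback, but under each intervention they reach the same equilibrium from every initial state and in every fair order of updating. When the variables have a fixed finite range, for instance when they are binary, we show that satisfiability is $\NEXP$-complete for the comparative, linear, conditional and polynomial causal languages alike. For the first two, this separates causal from probabilistic reasoning without any complexity-theoretic assumption. Hardness holds already for an explicit list of experimental outcomes that is guaranteed to fit some model with unique solutions, so the difficulty comes from convergence itself. It follows that deciding whether a list of directed edges of a hypercube extends to an acyclic unique sink orientation is $\NEXP$-complete. By contrast, when every variable has more values than the formula has interventions, the reduction to probabilistic reasoning survives.
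\end{abstract}

\section{Motivation and Preview}

Many of the systems to which causal reasoning is applied contain feedback. Prices affect quantities and quantities affect prices; genes regulate their own regulators; players respond to one another. A structural model of such a system is usually read as a description of where the system comes to rest after an intervention. This reading presupposes that it does come to rest. Accordingly, a long tradition holds that cyclic equations need to be backed by a convergent process of adjustment \citep{strotz,fisher,neal,mooij}.

Our understanding of the computational cost of causal reasoning comes mostly from models without feedback. \citet{mosse} considered the problem of deciding whether assumptions and data entail a conclusion, in four languages that differ in how much arithmetic they allow. For recursive models they proved that adding interventions and counterfactuals to any of these languages leaves its complexity unchanged. Satisfiability is $\NP$-complete for the two additive languages and $\ETR$-complete for the two multiplicative ones, just as in pure probability logic. Their proof guesses an ordering of the variables and checks the formula's counterfactual claims against it. Is the resulting equivalence a fact about causal reasoning, or only about causal orderings?

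To ask this properly we should admit feedback in a well-behaved form. The usual requirement is that the equations have exactly one solution under each intervention \citep{galles,halpern00,bongers}. But this does not ensure that the solution is ever reached.

\begin{example}[Equilibrium with and without convergence]\label{ex}
Take three binary variables with the equations
\[
A=\neg B\wedge C,\qquad B=\neg C\wedge A,\qquad C=\neg A\wedge B .
\]
Fixing any variable leaves a recursive system, and with no intervention the only solution is $000$. So every intervention has a unique solution. Yet if the variables take turns adjusting to their equations, the system can circle forever:
\[
100\to110\to010\to011\to001\to101\to100 .
\]
(This is the cyclic cube of \citealt{stickney}.) Now negate the right side of the first equation. Each variable still depends on both others, and solutions are still unique. But every adjustment now moves to the right in the list
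\[
010,\ 011,\ 111,\ 101,\ 001,\ 000,\ 100,\ 110 .
\]
The second system therefore reaches its equilibrium under any intervention, from any initial state, however the variables take turns.
\end{example}

We call systems of the second kind \emph{stable}. They include all recursive systems, and they have two other natural descriptions (Proposition~\ref{three}). Among systems with unique solutions, they are those whose variables all act to lower a common energy. They are also those whose counterfactuals can be given a closest-world semantics in the manner of \citet{stalnaker}, with states as worlds.

The last description suggests that the reduction of \citet{mosse} should carry over. A formula mentions few interventions, so one might guess their outcomes together with a ranking of these outcomes, in place of an ordering of the variables. We show that this works when the variables have values to spare, and that otherwise no short certificate of any kind exists.

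\begin{theorem}[Informal]\label{main}
Over stable causal models:
\begin{enumerate}
\item If all variables have a fixed finite range with at least two values, causal reasoning is complete for nondeterministic exponential time, in each of the four languages.
\item If every variable has more values than the formula has interventions, causal reasoning is exactly as hard as probabilistic reasoning.
\end{enumerate}
\end{theorem}

The lower bound concerns a very plain question. We are handed a list of interventions, each with its complete outcome, and are asked whether a stable system could have produced them. This is $\NEXP$-hard even if we are told that some system with unique solutions produces them. It remains so if we are also told that a stable explanation, should there be one, can be chosen to converge in linearly many rounds (Proposition~\ref{reduction}). Since $\NP\neq\NEXP$ is a theorem, causal reasoning about stable feedback over a fixed range is \emph{provably} harder than probabilistic reasoning in the additive languages. For the multiplicative languages the same holds unless $\NEXP=\PSPACE$.

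\subsubsection*{Relation to previous work}

The results of \citet{mosse} build on those of \citet{fagin} for probability logic and of \citet{halpern00} for deterministic causal models. Subsequent work has found higher complexity, including $\NEXP$-completeness and gaps between the levels of the causal hierarchy, by adding summation operators to the language or prescribing a causal graph \citep{zander,dorfler,blaser}. That work concerns recursive models. Here the languages are the original ones and no graph is given. \citet{halpern00} also studies the larger class of models with unique solutions. Our lower bound is a separate matter from the complexity of that class, since all of our hard instances are satisfiable there. The relation between nonrecursive models and closest-world semantics has been examined by \citet{halpern13} and \citet{zhang}.

Binary systems with unique solutions are known in optimization as \emph{unique sink orientations} \citep{stickney,szabo}. The stable ones are the acyclic such orientations, and their energies are the completely unimodal functions of \citet{hammer} and \citet{hoke}. For orientations presented by circuits, recognizing an acyclic unique sink orientation is $\PSPACE$-complete \citep{gartner}, and completing a partial orientation, with no acyclicity requirement, is $\PSPACE$-hard \citep{borzechowski}; see also \citet{marques}. We obtain $\NEXP$-completeness for acyclic completion with the edges listed explicitly (Corollary~\ref{auso}).

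Several tools come from this neighborhood. Lemma~\ref{sublevel} is a standard face count, reflecting the connection between such orientations, shellings, and the lopsided sets of \citet{lawrence} developed by \citet{chalopin}. Stacking two systems and reorienting a subcube (Lemma~\ref{surgery}) are cases of constructions of \citet{schurr}. Our layered sets are modeled on vertex decomposability \citep{provan}, and our use of a spare value resembles a construction of \citet{biermann}.

\subsubsection*{Overview of the paper}

We define the languages and models in \S\ref{sec:lang}, and the decision problems in \S\ref{sec:comp}, where Theorem~\ref{main} is stated precisely. The proofs occupy \S\ref{sec:results}. In \S\ref{sec:concl} we discuss what the theorem shows and what it leaves open.

\section{Introducing Causal Languages and Stable Models}\label{sec:lang}

\subsection{Syntax}

We use the languages of \citet{mosse}. Each variable $V$ has a finite range. An \emph{intervention} $\alpha$ assigns values to some of the variables, possibly none; the others are \emph{free} in $\alpha$. A \emph{propositional event} is a Boolean combination of atoms $V=v$. A \emph{causal event} is a Boolean combination of expressions $[\alpha]\beta$ with $\beta$ propositional. We write $\top$ for a tautologous event.

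Formulas are Boolean combinations of inequalities $\mathbf t\geq\mathbf t'$. There are four choices of terms, indexed by $*\in\{\mathrm{comp},\mathrm{lin},\mathrm{cond},\mathrm{poly}\}$:
\begin{center}
\begin{tabular}{ll}
comp: probabilities $\Prob(\delta)$; & lin: sums of probabilities;\\
cond: conditional probabilities $\Prob(\delta\mid\delta')$; & poly: sums and products of probabilities.
\end{tabular}
\end{center}
The language is $\mathcal L^*_{\mathrm{prob}}$ if the events are propositional, and $\mathcal L^*_{\mathrm{causal}}$ if they are causal. We identify $\beta$ with $[\alpha]\beta$ for the empty intervention $\alpha$.

\subsection{Semantics}

Fix a finite set of variables. A \emph{state} assigns a value to each. The \emph{face} $\face\alpha$ is the set of states that agree with $\alpha$. We write $x[V{\leftarrow}v]$ for $x$ with the value of $V$ changed to $v$.

\begin{definition}
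A \emph{system} $\F$ has, for each variable $V$, a function $f_V$ from states to values of $V$ that does not depend on $V$ itself. \emph{Updating} $V$ takes $x$ to $x[V{\leftarrow}f_V(x)]$. A \emph{solution} under $\alpha$, or of the face $\face\alpha$, is a state in $\face\alpha$ that is unchanged by updating any free variable. The system is \emph{uniquely solvable} if every intervention has exactly one solution.
\end{definition}

\begin{definition}
A \emph{run} under $\alpha$ starts in $\face\alpha$ and updates free variables one at a time. A \emph{round} is a finite stretch of a run in which every free variable is updated at least once. A run is \emph{fair} if it consists of infinitely many rounds. The system is \emph{stable} if for each $\alpha$ there is a state at which all fair runs under $\alpha$ eventually remain. It \emph{settles in $T$ rounds} if it is uniquely solvable and, under each $\alpha$, every run is at the solution after $T$ rounds.
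\end{definition}

A system that settles in some number of rounds is stable. In particular, a recursive system on $n$ variables settles in $n$ rounds.

A \emph{stable model} consists of a probability distribution on a finite set of exogenous contexts $u$, and a stable system $\F_u$ for each context, all on the same variables. The event $[\alpha]\beta$ holds at $u$ if the solution of $\F_u$ under $\alpha$ satisfies $\beta$. The term $\Prob(\delta)$ denotes the probability of the set of contexts at which $\delta$ holds. Conditional probabilities are ratios, with value $1$ when the condition has probability zero. A model may have more variables than a formula mentions.

An \emph{experiment} is a pair $(\alpha,v)$ with $v\in\face\alpha$. A uniquely solvable system \emph{realizes} it if $v$ is the solution under $\alpha$. Note that ``updating $V$ at $x$ gives $x'$\,'' is an experiment, in which all variables but $V$ are fixed.

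\subsection{Three Descriptions of Stability}

The following is essentially the familiar equivalence between finite improvement and the existence of a potential \citep{monderer}.

\begin{proposition}\label{three}
For a system $\F$ the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\F$ is stable.
\item $\F$ is uniquely solvable, and some injective real function $e$ on states is lowered by every update that changes the state.
\item $\F$ is uniquely solvable, and for some injective real function $e$ on states, the solution of every face is its $e$-least state.
\end{enumerate}
The same functions $e$ serve in (ii) and (iii). We call them \emph{energies} for $\F$.
\end{proposition}

\begin{proof}
Assume (i). The limit of a fair run is a solution, and a run that starts at a solution stays there, so $\F$ is uniquely solvable. There is no cycle of state-changing updates: repeated forever, it would be a fair run under the intervention that fixes the variables it leaves alone. A topological ordering of the states gives (ii). Conversely, under (ii) a run changes state finitely often, so a fair run ends at the solution.

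Under (ii) the least state of a face is a solution, which gives (iii). Updating $V$ leads to the solution of the face in which only $V$ is free, so (iii) gives (ii).
\end{proof}

Variables that a formula does not mention can be discarded.

\begin{lemma}\label{marginal}
Let $\F$ be stable and let $\mathbf W$ be a subset of its variables. There is a stable system $\F'$ on $\mathbf W$ whose solution under each intervention on $\mathbf W$ is the restriction of the solution of $\F$.
\end{lemma}

\begin{proof}
For a state $w$ on $\mathbf W$, let $s(w)$ be the solution of $\F$ under the intervention $w$. Let $w_{-V}$ be that intervention with $V$ left free, and let $f'_V(w)$ be the value of $V$ in the solution of $\F$ under $w_{-V}$.

If $x$ solves $\F$ under $\alpha$ and restricts to $w$, then it also solves $\F$ under $w_{-V}$ for each free $V\in\mathbf W$. So $w$ solves $\F'$ under $\alpha$. Conversely, suppose $w$ solves $\F'$ under $\alpha$. For each free $V\in\mathbf W$, the solution of $\F$ under $w_{-V}$ agrees with $w$, hence equals $s(w)$. So updating $V$ does not change $s(w)$, and $s(w)$ solves $\F$ under $\alpha$. Thus $\F'$ has exactly the stated solutions. If $e$ is an energy for $\F$, then $e\circ s$ satisfies Proposition~\ref{three}(iii) for $\F'$.
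\end{proof}

\section{Introducing Computational Complexity}\label{sec:comp}

Write $\SAT^*_{\mathrm{prob}}$ for the satisfiability problem of $\mathcal L^*_{\mathrm{prob}}$. It is $\NP$-complete for comp and lin, and $\ETR$-complete for cond and poly \citep{fagin,mosse}. Here $\ETR$ is the class of problems reducible to the existential theory of the reals, which is in $\PSPACE$ \citep{canny}.

For $q\geq2$, let $\SAT^*_{\mathrm{stable}}(q)$ be the problem of deciding whether a formula of $\mathcal L^*_{\mathrm{causal}}$ has a stable model, all variables having range $\{0,\dots,q-1\}$. Let $\SAT^*_{\mathrm{stable}}(\mathrm{wide})$ be the same problem when the ranges are listed in the input, and each has more elements than the formula has distinct interventions.

An \emph{$\NP$-reduction} is a nondeterministic polynomial-time map such that the input is a yes-instance if and only if some output is. The classes $\NP$, $\ETR$ and $\PSPACE$ are closed under such reductions (see \citealt[\S3]{mosse}).

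\begin{mainagain}
Let $*\in\{\mathrm{comp},\mathrm{lin},\mathrm{cond},\mathrm{poly}\}$.
\begin{enumerate}
\item For every fixed $q\geq2$, the problem $\SAT^*_{\mathrm{stable}}(q)$ is $\NEXP$-complete.
\item The problem $\SAT^*_{\mathrm{stable}}(\mathrm{wide})$ has an $\NP$-reduction to $\SAT^*_{\mathrm{prob}}$. It is $\NP$-complete for $\mathrm{comp}$ and $\mathrm{lin}$, and $\ETR$-complete for $\mathrm{cond}$ and $\mathrm{poly}$.
\end{enumerate}
\end{mainagain}

\subsection{The Class $\NEXP$}

The class $\NEXP$ consists of the problems solvable in nondeterministic time $2^{\mathrm{poly}(n)}$. We have $\NP\subseteq\ETR\subseteq\PSPACE\subseteq\NEXP$, and $\NP\neq\NEXP$ by the nondeterministic time hierarchy theorem \citep{seiferas}.

\subsection{The Tiling Problem}

A \emph{tiling instance} consists of a finite set $\Sigma$ of tiles with $|\Sigma|\geq2$, a tile $a_0$, two relations $R_\rightarrow,R_\uparrow\subseteq\Sigma^2$, and a number $m\geq 1$ in unary. It is \emph{solvable} if the cells of the $2^m\times2^m$ grid can be labeled by tiles so that the origin gets $a_0$, horizontally consecutive labels are in $R_\rightarrow$, and vertically consecutive labels are in $R_\uparrow$. Solvability is $\NEXP$-complete (see \citealt{furer}; \citealt[Ch.~20]{papadimitriou}).

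\section{Our results}\label{sec:results}

We first reduce tiling to the realization of experiments, and then derive Theorem~\ref{main}.

\subsection{Reduction}

\begin{proposition}[Reduction]\label{reduction}
Fix $q\geq2$. From a tiling instance $I$ one can compute in polynomial time a list of experiments, on $n$ variables with range $\{0,\dots,q-1\}$, such that:
\begin{enumerate}[label=(\alph*)]
\item some uniquely solvable system realizes the list;
\item if $I$ is solvable, some system that settles in $6n$ rounds realizes the list;
\item if a stable system realizes the list, then $I$ is solvable.
\end{enumerate}
\end{proposition}

Here is the idea. In a stable binary system, a few experiments can certify that a state has the least energy in a subcube, or the greatest. Chaining such certificates, we can force one entire subcube to lie below another. A short list of experiments can therefore demand an energy threshold that separates one family of subcubes from a second family. The proof rests on three facts about such separations.
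\begin{enumerate}
\item \emph{The states below a threshold obey local rules.} For instance, a square cannot have exactly two opposite corners below the threshold (Lemma~\ref{sublevel}).
\item \emph{These rules can compute.} They can evaluate formulas, force choices, and carry each choice from the place where it is made to the places where it is checked. This suffices to express an exponentially large tiling (Lemmas~\ref{encoding}--\ref{separation}).
\item \emph{A tiling gives a flexible separator.} The set it defines is compatible with many different convergent systems, so each certificate can be given its own copy of the state space (Lemmas~\ref{surgery}--\ref{sheets}).
\end{enumerate}

Given $L\subseteq\{0,1\}^N$, call its members \emph{low} and the other vertices \emph{high}. We use one condition on $L$ to extract a tiling, and another to build systems.

\begin{definition}
The set $L$ is \emph{coherent} if, whenever distinct vertices $v,w$ are both low or both high, the same is true of some neighbor of $v$ in the smallest subcube containing $v$ and $w$. It is \emph{layered} if $N=0$, or if for some coordinate its two halves $L^0,L^1\subseteq\{0,1\}^{N-1}$ are layered and one contains the other.
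\end{definition}

Both conditions are preserved by complementation, and coherence is preserved by restriction to a subcube. The empty set and the whole cube are layered. A layered set stays layered if we add a coordinate and make the new half empty or full. So single vertices are layered. So is the vertex set of any shortest path: splitting along the direction of its last edge leaves a shorter path in one half and an endpoint of that path in the other.

Call a state \emph{binary} if all its values are $0$ or $1$.

\begin{lemma}[Thresholds]\label{sublevel}
Let $e$ be an energy for a stable system on variables with range $\{0,\dots,q-1\}$. Suppose that every state with energy at most $\theta$ is binary.
\begin{enumerate}[label=(\roman*)]
\item The set $\{x:e(x)\leq\theta\}$ is a coherent subset of the binary cube.
\item If $e(v)\leq\theta$ and all neighbors of $v$ in a binary subcube $Q\ni v$ have lower energy than $v$, then $v$ has the greatest energy in $Q$.
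\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $v\neq w$ span the binary subcube $Q$. Runs that start at low states visit only low, hence binary, states.

Suppose $v,w$ are low but no neighbor of $v$ in $Q$ is. Then $v$ is the solution under the intervention that fixes the coordinates constant on $Q$. A fair run from $w$ reaches $v$, and it does so from a low neighbor in $Q$, a contradiction.

Suppose $v,w$ are high but all neighbors of $v$ in $Q$ are low. Replacing $w$ by a nearest high vertex of $Q$ other than $v$, we may assume that $v$ and $w$ are the only high vertices of $Q$. Its dimension $d$ is at least $2$. Count the subcubes of $Q$ with sign $(-1)^{\dim}$. All of them together contribute $(2-1)^d=1$. Only $\{v\}$ and $\{w\}$ contain no low vertex, so those containing a low vertex contribute $-1$.

Now group the latter by their least vertex. For low $u\in Q$, let $S(u)$ be the set of directions of $Q$ in which updating leaves $u$ unchanged. Then $u$ is least in the subcube through $u$ with directions $J$ exactly when $J\subseteq S(u)$. The contribution is therefore
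\[
\sum_{u\text{ low}}\ \sum_{J\subseteq S(u)}(-1)^{|J|}\;=\;\#\{u\text{ low}:S(u)=\emptyset\}\;\geq\;0,
\]
a contradiction.

For (ii), apply (i) with a threshold just below $e(v)$. Then $v$ is high and its neighbors in $Q$ are low, so no other vertex of $Q$ is high.
\end{proof}

We next describe a tiling by constraints on a family of sets. Take two sets of binary variables, the \emph{addresses} $\mathbf X$ and the \emph{data} $\mathbf Z$. A \emph{family} assigns a set $L_x\subseteq\{0,1\}^{\mathbf Z}$ to each $x\in\{0,1\}^{\mathbf X}$. We identify $x$ with a subset of $\mathbf X$. The family is \emph{increasing} if $x\subseteq x'$ implies $L_x\subseteq L_{x'}$.

\begin{definition}
A \emph{low rule} is a pair $(\psi,w)$, where $w\in\{0,1\}^{\mathbf Z}$ and $\psi$ is built by $\wedge$ and $\vee$ from $\top$ and address variables. It requires $w\in L_x$ whenever $x\models\psi$. A \emph{high rule} is the same, except that $\psi$ uses negated address variables, and it requires $w\notin L_x$ whenever $x\models\psi$. A list of rules \emph{encodes} the tiling instance $I$ if:
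\begin{enumerate}[label=(E\arabic*)]
\item some family of layered sets obeys the rules;
\item if $I$ is solvable, some increasing family of layered sets obeys the rules;
\item if an increasing family of coherent sets obeys the rules, then $I$ is solvable.
\end{enumerate}
\end{definition}

\begin{lemma}[Encoding]\label{encoding}
A list of rules encoding $I$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
\emph{Clauses.} View cells $c$ as strings of $2m$ bits. Introduce a proposition $p(s,c,a)$ for each $s\in\{1,2\}$, cell $c$ and tile $a$, and call $(s,a)$ its \emph{type}. For tiles $a,b$, let $R_{ab}$ consist of the pairs of cells $(c,c')$ such that one of the following holds:
\begin{itemize}[nosep]
\item $c=c'$ and $a\neq b$;
\item $c=c'$ is the origin and $a\neq a_0$;
\item $c'$ is the right neighbor of $c$ and $(a,b)\notin R_\rightarrow$;
\item $c'$ is the upper neighbor of $c$ and $(a,b)\notin R_\uparrow$.
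\end{itemize}
Consider the positive and negative clauses
\[
\bigvee_{a\in\Sigma}p(s,c,a)\quad\text{for all }s,c;\qquad\qquad
\neg p(1,c,a)\vee\neg p(2,c',b)\quad\text{for }(c,c')\in R_{ab}.
\]
A tiling, used for both values of $s$, satisfies them. Conversely, from a satisfying assignment choose a true proposition for each $s,c$. The negative clauses say that the two resulting labelings coincide and form a tiling.

Each clause has at least two propositions, all of different types. Two propositions occur together in at most one clause.

\emph{Addresses.} Take an address variable $X_k$ for each type $k$, and one $X_{s,i,\beta}$ for each $s\in\{1,2\}$, $i\leq2m$ and $\beta\in\{0,1\}$. Put
\[
\code(p(s,c,a))=\{X_{(s,a)}\}\cup\{X_{s,i,c_i}:i\leq2m\},
\]
and let the code of a clause be the union of the codes of its propositions. Then $\code(p)\subseteq\code(C)$ if and only if $p$ occurs in $C$.

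\emph{Rules.} A data vertex is a pair $(\Gamma,\epsilon)$, where $\Gamma$ is a set of types and $\epsilon\in\{0,1\}^2$. For a clause $C$, let $\Gamma_C$ be its set of types, and let $\epsilon_C$ be $00$ if $C$ is positive and $11$ if it is negative. We require:
\begin{enumerate}[label=(R\arabic*)]
\item If $x\supseteq\code(p)$ and $p$ has type $k$, then $(\{k\},01)$ and $(\{k\},10)$ are in $L_x$.
\item If $x\subseteq\code(C)$, then $(\emptyset,\epsilon_C)$ and $(\Gamma_C,\epsilon_C)$ are not in $L_x$.
\end{enumerate}
These amount to polynomially many short rules. For $k=(s,a)$, the condition in (R1) is $X_k\wedge\bigwedge_i(X_{s,i,0}\vee X_{s,i,1})$. For the positive clauses with index $s$, the condition in (R2) says that all address variables with the other index are off, and that $\bigwedge_i(\neg X_{s,i,0}\vee\neg X_{s,i,1})$. For the negative clauses, split the successor relation according to where the carry stops. This writes $R_{ab}$ as a union of at most $2m+2$ relations of the form $\{(c,c'):(c_i,c'_i)\in\rho_i\text{ for all }i\}$. For each of them the condition is
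\[
\bigwedge_{k\neq(1,a),(2,b)}\neg X_k\ \wedge\ \bigwedge_i\ \bigvee_{(\beta,\beta')\in\rho_i}\big(\neg X_{1,i,1-\beta}\wedge\neg X_{2,i,1-\beta'}\big).
\]

\emph{Proof of (E3).} Declare $p$, of type $k$, true if $(\{k\},11)\in L_{\code(p)}$. Take a clause $C$. By (R2) and coherence, $(\{k\},\epsilon_C)\notin L_{\code(C)}$ for some $k\in\Gamma_C$. Let $p$ be the proposition of $C$ with type $k$. As the family is increasing, $(\{k\},\epsilon_C)\notin L_{\code(p)}$. If $C$ is negative, this says that $p$ is false. If $C$ is positive, note that by (R1) and coherence $L_{\code(p)}$ contains $(\{k\},00)$ or $(\{k\},11)$. It must be the latter, so $p$ is true. Either way $C$ is satisfied.

\emph{Proof of (E1) and (E2).} Choose a truth assignment, and a proposition $p_C$ in each clause $C$. If $I$ is solvable, choose them so that the literal of $p_C$ in $C$ is true. For $p$ of type $k$, let $A_p$ be the path from $(\{k\},01)$ to $(\{k\},10)$ that passes through $(\{k\},11)$ if $p$ is true, and through $(\{k\},00)$ otherwise. Let $B_C$ be a shortest path from $(\emptyset,\epsilon_C)$ to $(\Gamma_C,\epsilon_C)$ whose first step adds the type of $p_C$.

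If $x$ is contained in the code of no clause, let $L_x$ be the whole data cube. Otherwise $x\subseteq\code(C)$ for some $C$, and we put
\[
L_x=\begin{cases}
\emptyset&\text{if $x$ contains the code of no proposition},\\
A_p&\text{if $x$ contains the code of exactly one proposition $p$},\\
\text{the complement of }B_C&\text{if $x$ contains the codes of two or more}.
\end{cases}
\]
In the last case $C$ is unique. All these sets are layered. They obey (R1) because no vertex of $B_C$ has $\epsilon\in\{01,10\}$. They obey (R2) because every vertex of $A_p$ has $|\Gamma|=1$. This proves (E1).

The family is increasing provided that $A_p\cap B_C=\emptyset$ whenever $p$ occurs in $C$. A common vertex would have $|\Gamma|=1$, so it would be the second vertex of $B_C$. Then $p=p_C$ and $A_p$ passes through $\epsilon_C$, which means that the literal of $p_C$ in $C$ is false. If $I$ is solvable this does not happen.
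\end{proof}

\begin{lemma}[Removing Connectives]\label{connectives}
In Lemma~\ref{encoding} we may take the condition of every rule to be a single literal or $\top$.
\end{lemma}

\begin{proof}
We remove connectives one at a time. A rule $(\psi_1\vee\psi_2,w)$ splits into two rules.

For a low rule $(\psi_1\wedge\psi_2,w)$, add three data variables $(h,z_1,z_2)$. Replace the vertex $w'$ of each other rule by $(w',111)$. Replace the rule itself by the high rule $(\top,(w,000))$ and the low rules
\[
(\top,(w,100)),\qquad(\psi_1,(w,010)),\qquad(\psi_2,(w,001)).
\]

Suppose a family of coherent sets obeys the new rules. If $x\models\psi_1\wedge\psi_2$, then $(w,000)$ is high and its three neighbors in the new directions are low, so $(w,111)$ is low. Thus the restriction of the family to $(h,z_1,z_2)=111$ obeys the old rules. This preserves (E3).

Conversely, let $(L_x)$ be a family of layered sets that obeys the old rules. Let $K_x$ be the set of $(z_1,z_2)\neq00$ such that $z_i=1$ only if $x\models\psi_i$. Define a new set by its two halves:
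\[
h=0:\quad\{w\}\times K_x;\qquad\qquad h=1:\quad\{(w',z):z\neq11\text{ or }w'\in L_x\}.
\]
The first half is empty, a vertex, or a shortest path. The second arises from $L_x$ by adding a full half twice. The second contains the first, because $11\in K_x$ implies $w\in L_x$. So the new set is layered. The new family obeys the new rules, and it is increasing if $(L_x)$ is. This preserves (E1) and (E2).

High rules are treated symmetrically, by complementing both the sets $L_x$ and the addresses $x$. Each step removes one connective and adds at most three variables and three rules.
\end{proof}

Now let $\Omega=\{0,1\}^{\mathbf X}\times\{0,1\}^{\mathbf Z}$, and identify a family with the set $L=\{(x,z):z\in L_x\}\subseteq\Omega$. Given lists $\mathcal D,\mathcal E$ of subcubes of $\Omega$, call $L$ a \emph{separator} if it contains every $D\in\mathcal D$ and is disjoint from every $E\in\mathcal E$.

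\begin{lemma}[Separation]\label{separation}
From $I$ one can compute in polynomial time sets $\mathbf X,\mathbf Z$ and nonempty lists $\mathcal D,\mathcal E$ of subcubes of $\Omega$ with the following properties. No member of $\mathcal D$ fixes an address variable to $0$, no member of $\mathcal E$ fixes one to $1$, and:
\begin{enumerate}[label=(\roman*)]
\item there is a separator with every $L_x$ layered;
\item if $I$ is solvable, there is such a separator that is increasing;
\item if some separator is a coherent subset of $\Omega$, then $I$ is solvable.
\end{enumerate}
\end{lemma}

\begin{proof}
Each rule $(\psi,w)$ from Lemma~\ref{connectives} gives a subcube $\{x:x\models\psi\}\times\{w\}$. Put it in $\mathcal D$ if the rule is low, and in $\mathcal E$ if it is high. Then, for each address variable $X$ in turn, add a data variable $G_X$ and place all existing subcubes in the half $G_X=0$. Add the subcube $\{X=1,G_X=1\}$ to $\mathcal D$, and $\{X=0,G_X=1\}$ to $\mathcal E$.

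For (i) and (ii), at each step extend $L_x$ by a full half if $X\in x$ and by an empty half otherwise.

For (iii), restrict a coherent separator to the subcube where all $G_X$ are $0$. This is a family of coherent sets obeying the rules, so by (E3) it suffices to show that it is increasing. Otherwise some low vertex of this subcube has $X=0$ and becomes high when $X$ is set to $1$. Consider the square through it with directions $X$ and $G_X$. Its corners $00$ and $11$ are low, while $10$ and $01$ are high. This contradicts coherence.
\end{proof}

We turn to the construction of systems. A binary system is the same thing as an orientation of the edges of the cube, each edge pointing to the result of updating its variable. Call a set of states \emph{absorbing} if no edge leaves it, and \emph{repelling} if no edge enters it. To \emph{direct} a subcube to one of its vertices $s$ is to orient each of its edges toward the endpoint nearer to $s$. In the next two lemmas, subcubes $D$ and $E$ may be empty.

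\begin{lemma}[Surgery]\label{surgery}
In a binary system that settles in $T$ rounds, let $D$ be an absorbing subcube and $E$ a repelling subcube disjoint from it. Direct each to any of its vertices. The new system settles in $T+2$ rounds. For each face, the old and new solutions are equal, or both lie in $D$, or both lie in $E$.
\end{lemma}

\begin{proof}
Let $Q$ be a face. If $Q\subseteq E$, it has one new solution, which is reached in one round. So assume $Q\not\subseteq E$. Then every vertex of $Q\cap E$ has an edge in $Q$ that leaves $E$. Hence none of them is a solution, and after one round any run is outside $E$ for good. Edges at vertices outside $D\cup E$ are unchanged.

If $Q$ misses $D$, its solution is therefore unchanged, and is reached in $T$ further rounds. If $Q$ meets $D$, then in either system a vertex of $Q\cap D$ solves $Q$ exactly when it solves $Q\cap D$. So the old solution lies in $D$, there is none outside $D$, and there is exactly one new solution. A run outside $E$ follows the old system until it enters $D$, which it does within $T$ rounds. One more round completes it.
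\end{proof}

\begin{lemma}[Layered Sets]\label{layered}
Let $L\subseteq\{0,1\}^N$ be layered, and let $D\subseteq L$ and $E\subseteq\{0,1\}^N\setminus L$ be subcubes. There is a system that settles in $3N$ rounds, in which $L$ and $D$ are absorbing and $E$ is repelling.
\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. Split $L$ along a variable $V$ into layered halves, say with $L^0\subseteq L^1$. Let $D^+$ be the union of $D$ with its image under setting $V$ to $1$. Let $E^+$ be the union of $E$ with its image under setting $V$ to $0$. These are subcubes, with $D^+\subseteq L$ and $E^+\cap L=\emptyset$.

In each half, apply the inductive hypothesis to the parts of $L$, $D^+$ and $E^+$ lying there. Join the halves by putting $f_V=1$. The result settles in $3(N-1)+1$ rounds. In it, $L$ and $D^+$ are absorbing and $E^+$ is repelling.

Now direct $D^+$ to a vertex of $D$, and direct $E^+$ to the vertex opposite, within $E^+$, to a vertex of $E$. This makes $D$ absorbing and $E$ repelling, and changes no edge between $L$ and its complement. Lemma~\ref{surgery} gives the bound.
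\end{proof}

\begin{lemma}[Systems Sharing a Separator]\label{sheets}
Let $L$ be a separator as in Lemma~\ref{separation}(i), and put $T=3|\mathbf Z|+3$. For all $D\in\mathcal D$, $E\in\mathcal E$, $s\in D$ and $t\in E$, there is a system $\F(D,s,E,t)$ on $\Omega$ such that:
\begin{enumerate}[label=(\roman*)]
\item it settles in $T$ rounds;
\item $D$ is absorbing and directed to $s$, and $E$ is directed to $t$;
\item whether the solution of a given face lies in $L$ does not depend on $D,s,E,t$;
\item if $L$ is increasing, then $L$ is absorbing.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $f_X=1$ for every address variable. Over each address $x$, use the system that Lemma~\ref{layered} gives for $L_x$ and the parts of $D$ and $E$ over $x$. The result settles in $1+3|\mathbf Z|$ rounds. Since $D$ fixes no address variable to $0$, it is absorbing, and likewise $E$ is repelling. If $L$ is increasing, it too is absorbing.

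Consider a face $\sigma\times\tau$, and let $x$ be the largest address in $\sigma$. The solution lies over $x$. Since $L_x$ is absorbing in a stable system, the solution is in $L$ if and only if $\tau$ meets $L_x$. This condition involves only $L$ and the face.

Finally, direct $D$ to $s$ and $E$ to $t$. As $D\subseteq L$ and $E\cap L=\emptyset$, Lemma~\ref{surgery} gives all four claims.
\end{proof}

We can now assemble the reduction.

\begin{proof}[Proof of Proposition~\ref{reduction}]
Take $\Omega,\mathcal D,\mathcal E$ from Lemma~\ref{separation}. Enumerate all pairs in $\mathcal D\times\mathcal E$ as $(D_j,E_j)$ for $j=1,\dots,r$, and pick vertices $s_j\in D_j$ and $t_j\in E_j$. Add variables $Y_0,Y_1,\dots,Y_r$. We write a binary state as $(\omega,J)$, where $\omega\in\Omega$ and $J=\{i:Y_i=1\}$. All variables now have range $\{0,\dots,q-1\}$.

For each $j$, the list contains experiments saying the following.
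\begin{enumerate}[label=(X\arabic*)]
\item The intervention that sets only $Y_0=Y_j=1$ has solution $(s_j,\{0,j\})$.
\item Updating $Y_0$ at $(s_j,\{0,j\})$ gives $(s_j,\{j\})$.
\item At $(s_j,\{j\})$, updating $Y_j$ or any variable free in $D_j$ flips that variable between $0$ and $1$.
\item The intervention that makes the assignments defining $E_j$, and sets $Y_i=0$ for $i\notin\{0,j\}$, has solution $(t_j,\{0,j\})$.
\end{enumerate}
With $x^*=(t_1,\{0,\dots,r\})$, it also contains the following, which matter only for $q>2$.
\begin{enumerate}[label=(X\arabic*),start=5]
\item For each variable $V$ and value $c\geq2$, the intervention $V=c$ has solution $x^*[V{\leftarrow}c]$.
\item Updating any $Y_i$ leaves $x^*$ unchanged.
\end{enumerate}
The list is computable in polynomial time.

\textbf{Completeness:} We prove (a) and (b). Take a separator $L$ with every $L_x$ layered, increasing if $I$ is solvable. We first define a binary system. Put $f_{Y_i}=0$ when $\omega\in L$, and $f_{Y_i}=1$ otherwise. For each $J$, let the variables of $\Omega$ follow a system $\F_J$ from Lemma~\ref{sheets}, where
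\[
\F_{\{0,j\}}=\F(D_j,s_j,E_j,t_j),\qquad\F_{\{j\}}=\F(D_j,\bar s_j,E_j,t_j)\qquad(1\leq j\leq r),
\]
and $\bar s_j$ is the vertex opposite $s_j$ in $D_j$. For other $J$, use any system from that lemma.

A solution $(\omega,J)$ of a face $Q\times Q'$ must have $\omega$ equal to the solution of $Q$ in $\F_J$. By Lemma~\ref{sheets}(iii), whether that solution lies in $L$ is independent of $J$. If it does, $J$ must be the smallest element of $Q'$, and if not, the largest. This choice of $J$ does give a solution, so the system is uniquely solvable. It realizes (X1)--(X4) and (X6), by Lemma~\ref{sheets}(ii) and because $s_j\in L$ and $t_j\notin L$.

Suppose $I$ is solvable, so that a run never leaves $L$ once $\omega$ has entered it. If $\omega$ stays outside $L$ for the first $T+1$ rounds, then $J$ is constant after the first round, and the next $T$ rounds bring the run to the solution. Otherwise $\omega$ has entered $L$ by then, and $T+1$ more rounds suffice for the same reason. So the system settles in $2T+2$ rounds.

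Extend it to the full ranges by putting $f_V(x)=x^*(V)$ whenever some variable other than $V$ has a value above $1$. Under an intervention that uses such a value, the free variables take their values in $x^*$ after one round. This gives (X5). Under any other intervention the state is binary after one round, and the solution is the same as before. The extended system is thus uniquely solvable and realizes the whole list. If $I$ is solvable, it settles in $2T+3=6|\mathbf Z|+9\leq6n$ rounds.

\textbf{Soundness:} We prove (c). Let $e$ be an energy for a stable system realizing the list, and put $\theta_j=e(s_j,\{0,j\})$. By (X1), every state with $Y_0=Y_j=1$ has energy at least $\theta_j$.

We claim that all states with energy at most $\theta_j$ are binary. A state in which $V=c\geq2$ has energy at least $e(x^*[V{\leftarrow}c])$, by (X5). If $V$ is not one of the $Y_i$, then $x^*[V{\leftarrow}c]$ has $Y_0=Y_j=1$, so its energy exceeds $\theta_j$. If $V$ is one of the $Y_i$, then by (X6) its energy exceeds $e(x^*)\geq\theta_j$. This proves the claim.

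Now take $\omega\in D_j$ and $\omega'\in E_j$. Then
\[
e(\omega,\emptyset)\ \leq\ e(s_j,\{j\})\ <\ \theta_j\ \leq\ e(t_j,\{0,j\})\ <\ e(\omega',\emptyset).
\]
The second inequality is (X2), the third follows from (X1), and the fourth from (X4). The first follows from (X3) and Lemma~\ref{sublevel}(ii), applied to the subcube $D_j\times\{\emptyset,\{j\}\}$.

Let $\theta$ be the maximum of $e(\omega,\emptyset)$ over $\omega\in\bigcup\mathcal D$. Since $j$ ranges over all pairs, $L=\{\omega:e(\omega,\emptyset)\leq\theta\}$ is a separator. Also $\theta<\theta_j$ for some $j$, so $L$ is coherent by Lemma~\ref{sublevel}(i). By Lemma~\ref{separation}(iii), $I$ is solvable.
\end{proof}

\subsection{Characterization}

For the second part of the theorem we need to know that one unused value per variable removes the difficulty. Call a sequence of experiments $(\alpha_1,v_1),\dots,(\alpha_\ell,v_\ell)$ \emph{ranked} if $v_i\notin\face{\alpha_j}$ whenever $i<j$.

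Given any list of experiments, \emph{merge} those with the same outcome into one, keeping only the assignments common to all their interventions. A state solves the merged intervention exactly when it solves each of the original ones. So merging does not change which systems realize the list. If a stable system does, then sorting the merged list by energy makes it ranked. Here is a converse.

\begin{lemma}[Spare Values]\label{spare}
Suppose a sequence of experiments is ranked, and every variable has a value $\bot$ that it takes in none of the outcomes. Then a stable system realizes the sequence.
\end{lemma}

\begin{proof}
Write $x\sqsubseteq x'$ if $x$ arises from $x'$ by changing some values to $\bot$. Let $\alpha^\bot$ be the state that extends $\alpha$ by $\bot$, and put $I_j=\{x:\alpha_j^\bot\sqsubseteq x\sqsubseteq v_j\}$. The \emph{rank} of $x$ is the least $i$ with $x\sqsubseteq v_i$, or $\ell+1$ if there is none. If $x\in I_j$ and $x\sqsubseteq v_i$, then $v_i\in\face{\alpha_j}$, so $i\geq j$. Thus all members of $I_j$ have rank $j$, and the $I_j$ are disjoint. Define
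\[
f_V(x)=\begin{cases}v_j(V)&\text{if }x[V{\leftarrow}\bot]\in I_j\text{ and $V$ is free in }\alpha_j,\\ \bot&\text{if there is no such }j.\end{cases}
\]
Then $v_j$ is a solution under $\alpha_j$.

Let $|x|$ count the values of $x$ other than $\bot$. Order states by rank. Within rank $j$, put those outside $I_j$ first, by increasing $|x|$, and then those in $I_j$, by decreasing $|x|$. Break ties arbitrarily.

Suppose updating $V$ changes $x$, and let $x^\circ=x[V{\leftarrow}\bot]$. The result is either $x^\circ$ or an earlier member of an $I_j$ containing $x^\circ$. So to see that the update moves earlier, it suffices to show that $x^\circ$ precedes $x$ when the two differ. This is clear if $x^\circ$ has smaller rank. Otherwise both have the same rank $j$. If $x^\circ$ were in $I_j$, then $x$ would be too, and the update would not change $x$. So $x^\circ\notin I_j$, and it precedes $x$. Hence every state-changing update moves earlier, and every face has a solution.

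For uniqueness, let $x$ be a solution under $\gamma$. If a variable $V$ that is free in $\gamma$ has $x(V)\neq\bot$, then the definition of $f_V$ puts $x$ in some $I_j$, with $V$ free in $\alpha_j$. So if $x$ is in no $I_j$, then $x=\gamma^\bot$. If $x\in I_j$, then no variable free in $\gamma$ has value $\bot$, since updating would change it. All of them are therefore free in $\alpha_j$ and take their values from $v_j$, and $\gamma^\bot\in I_j$. Thus $x$ is determined by $\gamma$, according to which $I_j$, if any, contains $\gamma^\bot$. Proposition~\ref{three} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We begin with a small-model argument, as in \citet{fagin} and \citet{mosse}. The truth of a formula $\varphi$ depends on the probabilities of $k\leq|\varphi|$ events, counting $\delta\wedge\delta'$ and $\delta'$ for each term $\Prob(\delta\mid\delta')$. The vector of these probabilities is a convex combination of the truth-value vectors of the contexts. By Carath\'eodory's theorem and Lemma~\ref{marginal}, if $\varphi$ has a stable model then it has one with $k+1$ contexts and only the variables of $\varphi$.

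\emph{Part 1.} Guess $k+1$ systems and energy orderings, as tables of exponential size. Check Proposition~\ref{three}(ii) by inspecting every face and every update, and evaluate the events in each system. It remains to decide whether some weights on the contexts satisfy $\varphi$. This is a polynomial-size sentence of the existential theory of the reals, with an auxiliary variable for each conditional term, and so can be decided in exponential time. Hence $\SAT^*_{\mathrm{stable}}(q)\in\NEXP$.

For hardness, take the experiments $(\alpha_j,v_j)$ of Proposition~\ref{reduction}. Reading each $v_j$ as a conjunction of atoms, form
\[
\bigwedge_j\ \Prob([\alpha_j]v_j)\geq\Prob(\top).
\]
In the conditional language, condition each term on $\top$. A stable system that realizes the experiments is a model with one context. Conversely, in a stable model of the formula, every context of positive probability yields such a system, by Lemma~\ref{marginal}. So the formula is satisfiable if and only if the tiling instance is solvable.

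\emph{Part 2.} For each of $k+1$ contexts, guess an outcome for every intervention in $\varphi$. Merge the resulting experiments, guess an ordering of them, and check that it is ranked. Every stable system supplies guesses that pass. Conversely, each variable has more values than there are outcomes in a context, so it has a spare value. By Lemma~\ref{spare}, guesses that pass come from a stable system.

The guessed outcomes determine which events hold in which contexts. Take a new variable $N$ with range $\{1,\dots,k+1\}$. Replace each event in $\varphi$ by the disjunction of the atoms $N=i$ over the contexts $i$ where it holds, using $\neg\top$ if there are none. The resulting formula of $\mathcal L^*_{\mathrm{prob}}$ is satisfiable exactly when some weights on these contexts satisfy $\varphi$. This is the required $\NP$-reduction, and it gives the upper bounds.

For the lower bounds, a formula of $\mathcal L^*_{\mathrm{prob}}$ has only the empty intervention, so ranges of size two already count as wide. Every distribution on states comes from a stable model with constant functions. The problem therefore includes $\SAT^*_{\mathrm{prob}}$.
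\end{proof}

We record two consequences.

\begin{corollary}
Fix $q\geq2$.
\begin{enumerate}[label=(\roman*)]
\item For $*\in\{\mathrm{comp},\mathrm{lin}\}$ there is no polynomial-time many-one reduction, even a nondeterministic one, from $\SAT^*_{\mathrm{stable}}(q)$ to $\SAT^*_{\mathrm{prob}}$. For $*\in\{\mathrm{cond},\mathrm{poly}\}$ there is none unless $\NEXP=\PSPACE$.
\item For none of the four causal languages is there a sound proof system, checkable in polynomial time, in which every formula valid over stable models with range $\{0,\dots,q-1\}$ has a proof of polynomial length.
\end{enumerate}
\end{corollary}

\begin{proof}
The reductions in (i) would give $\NEXP\subseteq\NP$ and $\NEXP\subseteq\ETR\subseteq\PSPACE$, respectively. A proof system as in (ii) would give $\mathsf{coNEXP}\subseteq\NP$, and hence $\NEXP\subseteq\mathsf{coNP}\subseteq\mathsf{coNEXP}\subseteq\NP$.
\end{proof}

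A \emph{unique sink orientation} of the $n$-cube is an orientation in which every face has exactly one sink.

\begin{corollary}\label{auso}
Given an explicit list of directed edges of the $n$-cube, it is $\NEXP$-complete to decide whether they extend to an acyclic unique sink orientation. This holds even under the promise that they extend to some unique sink orientation.
\end{corollary}

\begin{proof}
For membership, guess the orientation. For hardness, use Proposition~\ref{reduction} with $q=2$. By Proposition~\ref{three}, the stable binary systems are the acyclic unique sink orientations. An experiment $(\alpha,v)$ says just that the at most $n$ edges of $\face\alpha$ at $v$ point to $v$.
\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}

For recursive models, the cost of causal reasoning is set by the arithmetic of the language, and the causal vocabulary adds nothing. For stable models over a fixed finite range we have found the reverse. The arithmetic makes no difference, and the full complexity is present in statements of certainty about single experiments. Probability plays no part in the lower bound. Nor does the existence or uniqueness of equilibria, which is guaranteed in all our instances. What is hard to decide is whether the reported equilibria are compatible with a process that reliably reaches them.

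The second part of Theorem~\ref{main} identifies an assumption on which this depends. An investigator who allows that each variable might take a value never seen in any outcome need only check that the outcomes can be ranked. One who insists that a switch is either on or off is committed to filling in an exponentially large space with the values at hand, and a short list of experiments can make that task express any problem in $\NEXP$.

Several questions remain. Our experiments fix many variables at once, and we do not know the complexity when each fixes only a bounded number. Our systems are also densely connected, and it would be useful to know which prescribed cyclic graphs keep the problem in $\NP$. Between fixed and wide ranges lies a third regime, in which ranges grow slowly with the formula. Finally, stability requires convergence under every fair schedule. Other classes result from requiring it only for simultaneous updating, or for one given schedule. Our soundness argument relies on an energy function, so it does not apply to those classes.

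\end{document}
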